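# Random Words in Preferential Attachment Graphs: Conditional Hardness of First-Order Model-Checking without Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barabási–Albert graphs are somewhere-dense, and yet first-order model-checking on them takes almost linear expected time. For heavier degree tails, hardness was known only in other models, and only with an adversary who labels the vertices. We study unlabeled preferential attachment graphs with $m\ge2$ edges per vertex and degree exponent $2<\tau<3$. Asymptotically almost surely (a.a.s.), such a graph defines in first-order logic, without parameters, a uniformly random word of polynomial length together with arithmetic on its positions.

Assume that approximating shortest independent vectors in $d$-dimensional lattices within a factor $d^2$ takes worst-case exponential time in all large dimensions. For rational $\tau$ we deduce that for every $c$ there is a fixed sentence whose truth no $O(n^c)$-time algorithm guesses with probability above $1/2+o(1)$. Under the same assumption, model-checking on preferential attachment graphs with rational exponent takes expected FPT time if and only if $m=1$ or $\tau\ge3$. For bounded-depth circuits we obtain an unconditional lower bound.

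## 1 Introduction

Algorithmic meta-theorems solve whole families of problems on structurally simple inputs. To learn whether they apply to complex networks, one studies the random graphs that model such networks. The best known model is preferential attachment [2]. Every new vertex sends $m$ edges to existing vertices, which are chosen with probability proportional to their degree plus an offset $\delta>-m$. The degrees of the resulting graph $G^n_{m,\delta}$ follow a power law with exponent $\tau=3+\delta/m$ [19]. The Barabási–Albert model is the case $\delta=0$.

The first-order model-checking problem asks whether a given graph satisfies a given sentence. It is fixed-parameter tractable (FPT) on nowhere-dense graph classes [16], and several random graph models a.a.s. fall into such classes [8]. Dreier, Kuinke and Rossmanith [9] proved that Barabási–Albert graphs with $m\ge2$ do not, because they a.a.s. contain growing subdivided cliques. They also asked about the role of $\delta$.

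For a random graph model, somewhere-denseness does not imply hardness. The reduction for graph classes deletes vertices and edges at will, whereas a random input has to be taken as it comes. Indeed, the same authors later solved model-checking on Barabási–Albert graphs in almost linear expected time [10]. Even the dense graph $G(n,1/2)$ is typically easy, because of its zero-one law (see [15]).

The known lower bounds get around this with an adversary. Dreier and Rossmanith [11] rule out expected FPT time on certain Erdős–Rényi graphs, and on Chung–Lu graphs with rational exponent between $2.5$ and $3$, unless $\mathrm{AW}[*]\subseteq\mathrm{FPT/poly}$. Their adversary labels the vertices after seeing the graph, and the labels carry the hard instance. Whether hardness holds without labels is called "a big open question" in [10]. We prove such hardness for preferential attachment graphs, under different complexity assumptions.

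**Hardness.** Let SIVP be the following problem. Given a $d$-dimensional lattice, find $d$ linearly independent lattice vectors whose maximal length is within a factor $d^2$ of the optimum. The *lattice hypothesis* states that for some $\epsilon>0$, no randomized algorithm with running time $2^{\epsilon d}$ times a polynomial solves SIVP on all lattices of dimension $d$ for infinitely many $d$. This is a worst-case assumption of the kind used in lattice cryptography. All algorithms we know for polynomial approximation factors, including recent ones [13], take exponential time.

**Theorem 6.6.** *Let $m\ge2$, let $\delta\in(-m,0)$ be rational, and assume the lattice hypothesis. For every $c$ there is a first-order sentence $\varphi$ such that every randomized algorithm with running time $O(n^c)$ decides $G^n_{m,\delta}\models\varphi$ correctly with probability at most $1/2+o(1)$.*

The sentence uses only adjacency and equality, and the algorithm may know the order in which the vertices arrived. Thus the hard inputs are typical ones.

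To exclude expected FPT time, another worst-case assumption also suffices. We call it the *linear-time hypothesis*. It states that there is no constant $C$ such that every language in nondeterministic linear time has a zero-error algorithm with expected time $O(2^{Cd})$ on inputs of length $d$. Together with the algorithm of [10] we get a dichotomy.

**Theorem 6.8.** *Assume the lattice hypothesis or the linear-time hypothesis. Let $m\ge1$ and let $\delta>-m$ be rational. First-order model-checking on unlabeled $G^n_{m,\delta}$ can be solved in expected FPT time if and only if $m=1$ or $\delta\ge0$.*

We do not know how to derive either hypothesis from the assumption used in [11].

**Random words.** Both theorems rest on an unconditional structural result, Theorem 5.4. For $m\ge2$ and $\delta<0$, fixed formulas a.a.s. extract from the graph a uniformly random word of length $n^{\Omega(1)}$, with order and arithmetic on its positions. A reduction that generates the graph can replace this word by any other word of the same length without changing the probability of the outcome. Hence every problem in uniform $\mathrm{AC}^0$ on random inputs reduces to model-checking on $G^n_{m,\delta}$. This also gives an unconditional lower bound for bounded-depth circuits (Corollary 6.1).

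**Links and frames.** The proof has three steps. First, the attachment rule has an exact symmetry that turns small trees into fair coins (Section 3). These coins replace the adversary. Second, a definable set of logarithmically many early vertices is joined by such trees to polynomially many other vertices (Section 4). Third, this set provides addresses for the coins, and a lottery selects one addressing scheme canonically (Section 5).

Building arithmetic on a small definable set goes back to Shelah and Spencer [23]. Our coins use von Neumann's debiasing trick, and the lottery is in the spirit of the isolation lemma [22]. The passage from lattices to zero-sum problems in Section 6.3 follows Brakerski, Stephens-Davidowitz and Vaikuntanathan [6], who build on [5]. We include a proof of the version we need.

## 2 Preliminaries

Logarithms are binary, and $[n]=\{1,\dots,n\}$. Randomized algorithms may draw uniform integers from a given range.

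### 2.1 The Preferential Attachment Model

Put $a=1+\delta/m$ and $\beta=a/(1+a)$. Then $\delta<0$ means $\beta<1/2$.

There are vertices $1,\dots,n$ and arcs $1,\dots,mn$. Arc $t$ has tail $\lceil t/m\rceil$. The heads are drawn one after another, and arc $t$ picks the head $u\le\lceil t/m\rceil$ with probability
$$\frac{a\,c_t(u)+d_t(u)}{at+t-1}.$$
Here $c_t(u)$ counts the arcs $1,\dots,t$ with tail $u$, and $d_t(u)$ counts the arcs $1,\dots,t-1$ with head $u$. If $u$ is older than the tail, the numerator is its current degree plus $\delta$. This is the model of [19, Chapter 8], and for $\delta=0$ it is the model of [9].

The sequence of heads is the *history*. As in [10], we obtain $G^n_{m,\delta}$ by forgetting directions, loops and multiplicities. From now on, degrees refer to this simple graph and in-degrees to the history. Multiplying the probabilities above gives the following.

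**Observation 2.1.** *Up to a constant, the probability of a history is a product with one factor per vertex $u$, which depends only on the set of arcs with head $u$. If $u$ has no loop and in-degree $d$, the factor is $\prod_{i=0}^{d-1}(m+\delta+i)$.*

### 2.2 Logic

Model-checking takes *expected FPT time* on a model if some algorithm is always correct and has expected running time at most $f(|\varphi|)n^c$, for a function $f$ and a constant $c$.

We view a word $x\in\{0,1\}^N$ as a structure on $\{0,\dots,N-1\}$. It has a unary predicate for $x$, the order, and the relation $\mathrm{BIT}(j,i)$, which says that bit $i$ of $j$ is one. First-order sentences about these structures are *word sentences*. They define exactly the languages in uniform $\mathrm{AC}^0$ [3].

**Proposition 2.2.** *With order and BIT, first-order logic defines the following, uniformly in $N$.*

(a) *Addition and multiplication, also on tuples of fixed length* [20].

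(b) *The statement $|X|=i$, for any given relation $X$ of fixed arity and any $i\le(\log N)^c$, where $c$ is fixed* [12].

(c) *The set of numbers with binary expansion $1y$, $y\in\mathcal X$, for any fixed language $\mathcal X$ in nondeterministic linear time* [24].

### 2.3 The Urn Representation

Let $\psi_1=1$. For $j\ge2$ let $\psi_j\sim\mathrm{Beta}(a,B_j)$ be independent, where $B_j=(j-1)(1+a)$. Representations of the following kind are standard [4].

**Lemma 2.3.** *Given $(\psi_j)$, let each arc $t$ independently pick $j\le t$ with probability $\psi_j\prod_{l=j+1}^t(1-\psi_l)$ and take the head $\lceil j/m\rceil$. This generates the history with the correct distribution.*

*Proof.* Merging blocks of $m$ vertices turns the rule for $m=1$ into the rule for $m$ with the same $a$. So let $m=1$. Fix a history with in-degrees $d_j$, and let $b_j$ count the arcs $t\ge j$ with head below $j$. In terms of rising factorials, the urn produces this history with probability
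$$\prod_{j=2}^n \frac{a^{\overline{d_j}}\,B_j^{\overline{b_j}}}{(a+B_j)^{\overline{d_j+b_j}}}.$$
We have $d_j+b_j=1+b_{j+1}$, $a+B_j+1=B_{j+1}$ and $b_2=d_1-1$. Hence the product telescopes to $\prod_{j=1}^n a^{\overline{d_j}}/(aj+j-1)$, as required. ∎

For integers $k\ge1$, the formula for Beta moments gives
$$\mathrm E[\psi_j^k]\le\bigl((1+1/a)k/j\bigr)^k,\qquad \mathrm E[(1-\psi_j)^k]\le e^{-k\beta/(j+k)}.\tag{1}$$

The variable $-\ln(1-\psi_j)$ has mean $\beta/j+O(j^{-2})$ and variance $O(j^{-2})$. Therefore $t^{-\beta}\prod_{j=2}^t(1-\psi_j)^{-1}$ almost surely has a limit $\xi\in(0,\infty)$. Define
$$W_0=0,\qquad W_t=\xi^{-1}\prod_{j=2}^t(1-\psi_j)^{-1},\qquad w_v=W_{mv}-W_{m(v-1)}.$$
We call $w_v$ the *weight* of $v$ and write $w(X)=\sum_{v\in X}w_v$.

Given $(\psi_j)$, an arc $t$ with tail $v$ has head $u<v$ with probability $w_u/W_t=\Theta(w_uv^{-\beta})$. It is a loop with probability $O(w_vv^{-\beta})$.

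**Lemma 2.4.** *Let $\delta<0$ and $\zeta=a/4$. There are constants $\kappa,K>0$, depending only on $m$ and $\delta$, such that almost surely $W_t\sim t^\beta$ and the following hold.*

(W1) *$w_v=O(v^{\beta-1}\log(2v))$.*

(W2) *For all large real $t$, at least $\kappa t$ vertices in $(t/2,t]$ have weight in $[t^{\beta-1},4t^{\beta-1}]$.*

(W3) *For all large real $t$, $\sum_{v>t}w_v^2\le Kt^{2\beta-1}$.*

(W4) *$\sum_{v\le t}w_v^{-\zeta}=O(t^{1+\zeta(1-\beta)})$.*

*Proof.* Since $W_j-W_{j-1}=\psi_jW_j$, we have $w_v\sim v^{\beta-1}Z_v$, where $Z_v=m^\beta v\sum_{\lceil j/m\rceil=v}\psi_j$. The $Z_v$ are independent and converge in law to a Gamma variable. By (1) they have a uniformly bounded exponential moment, so Borel–Cantelli gives (W1).

The moments $\mathrm E[Z_v^{-2\zeta}]$ are bounded as well, since $2\zeta<a$. Hence the strong law of large numbers applies to the indicators of $1.1<Z_v<1.9$, to $Z_v^2$, and to $Z_v^{-\zeta}$. The first gives (W2). The second gives (W3) by summing over dyadic intervals, because $\beta<1/2$. The third gives (W4). ∎

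## 3 Links and Their Colors

In this section we find subgraphs that behave like edges with independent random colors. Throughout Sections 3 to 5 we assume $m\ge2$ and $-m<\delta<0$. Fix a number $b\ge1$ of color bits.

A *flag* is a rooted tree on three vertices. It is a *fork* if its top vertex has two children, and a *chain* otherwise. For $\sigma\in\{0,1\}^b$ we define a rooted tree $T_\sigma$. Take a path $y_1,\dots,y_{2b}$ rooted at $y_1$, and hang one flag below each of its vertices. The flags below $y_{2i-1}$ and $y_{2i}$ are a fork and a chain, in this order if $\sigma_i=0$ and in the opposite order if $\sigma_i=1$.

The tree $T_\sigma$ has $8b$ vertices and maximum degree three, and its root has degree two. The flags are exactly its rooted subtrees with three vertices. Hence its isomorphism type determines $\sigma$.

A vertex is *small* if its degree is at most $m+2$, *large* if its degree exceeds $2m+3$, and *medium* otherwise.

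**Definition 3.1.** A *link* is a connected component $Y$ of the subgraph induced by the small vertices with the following properties.

- One vertex of $Y$, the *root*, has exactly two large neighbors, the *ends*, and exactly $m-2$ medium neighbors.
- Every other vertex of $Y$ has no large neighbor and exactly $m-1$ medium neighbors.
- As a rooted graph, $Y$ is isomorphic to some $T_\sigma$. We call $\sigma$ its *color*.

The link is *clean* if, in the history, no vertex of $Y$ has a loop or is joined to a small or medium vertex by two parallel arcs.

Links, their ends and their colors are first-order definable, since links have bounded size. Cleanness is a property of the history and will never be used in a formula.

**Lemma 3.2.** *In a clean link, every vertex other than the root emits one arc to its parent in the tree and one arc to each of its medium neighbors.*

*Proof.* The non-root vertices emit $m(|Y|-1)$ arcs, and these give distinct edges. There are exactly $(|Y|-1)+(m-1)(|Y|-1)$ edges incident with non-root vertices, so all of them arise in this way. Each non-root vertex therefore emits its $m-1$ edges to medium vertices and exactly one tree edge. By induction from the leaves, this is the edge to its parent. ∎

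Consider a flag of a clean link, with vertices $f<f'<f''$. By Lemma 3.2, $f$ is the top vertex and $f'$ has an arc to $f$. The tree arc of $f''$ goes to $f$ in a fork and to $f'$ in a chain. Redirecting this arc to the other possible head gives a legal history. To *flip bit $i$* of a clean link, we do this in flags $2i-1$ and $2i$ simultaneously.

**Lemma 3.3.** *Flips are commuting involutions that preserve the probability of a history. A flip changes one color bit. It preserves all other color bits and the vertex sets, ends and cleanness of all links.*

*Proof.* A flip in $Y$ changes no degree outside $Y$, and the vertices of $Y$ stay small. So it preserves which vertices are small, medium and large, and it only replaces $T_\sigma$ by the tree with $\sigma_i$ changed.

The in-degrees of $f,f',f''$ are $2,0,0$ in a fork and $1,1,0$ in a chain. A flip turns one fork into a chain and one chain into a fork. It thus permutes the in-degrees of six loopless vertices and leaves the arcs into all other vertices alone. Observation 2.1 applies. Different flips move different arcs, so they commute. ∎

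The *class* of a history consists of all histories reachable from it by flips. By Lemma 3.3, **conditioned on the class, the colors of the clean links are independent and uniform.**

## 4 The Structure of the Link Graph

The *link graph* $H$ joins two vertices if they are the ends of exactly one link. This edge inherits the color of the link. A vertex is a *hub* if it is joined to some other vertex by at least $r$ links, where $r$ is a constant. Both notions are definable without parameters. The hubs and the uncolored graph $H$ depend only on the class. This section proves the following.

**Theorem 4.1.** *There are $r\in\mathbf N$ and $0<\rho\le\gamma/10$, depending only on $m$ and $\delta$, such that for every $b$ the following hold a.a.s. Here $\ell$ is the largest power of two with $\ell\le\rho\log n$.*

(S1) *Every link with a hub among its ends is clean.*

(S2) *For some vertices $p,q$, the set $S$ of hubs that are $H$-adjacent to both $p$ and $q$ has size $\ell$.*

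(S3) *For this set $S$ and every hub $u$, at least $n^\gamma$ vertices are $H$-adjacent to all of $S\cup\{u\}$.*

We fix a sequence $(\psi_j)$ that satisfies Lemma 2.4, so that the arcs are independent. By dominated convergence it suffices to prove the theorem under this conditioning. Hidden constants may depend on this sequence and on $b$.

Put $\theta=(1-2\beta)/(1-\beta)\in(0,1)$. Note that $\theta-(1-2\beta)=\beta\theta$. Choose $0<\varepsilon\le\beta\theta/8$ so small that
$$\zeta(1-\beta)(1-\theta-2\varepsilon)>4\varepsilon.\tag{2}$$
Let $\gamma=\beta\theta/2$, $r=2m+\lceil3/\varepsilon\rceil$ and $n_0=\lfloor n^{\theta+2\varepsilon}\rfloor$.

A vertex $u\le n$ is *heavy* if $w_u\ge n^{2\beta-1-\varepsilon}$, and *light* if $w_u\le n^{\beta-1}\log^2n$. Let $Q$ be the set of heavy vertices. For large $n$ no vertex is both heavy and light. By (W1), $Q\subseteq[n_0]$ and all non-light vertices lie in $[n/2]$. Moreover $w(Q)\to\infty$ and $w(Q)=O(n_0^\beta)$, while $\sum_uw_u^2<\infty$.

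A link with two heavy ends is *regular* if its root exceeds $n_0$ and emits exactly one arc to each end. Otherwise it is *irregular*. We first dispose of the exceptional links, and then show that the ends of the regular links are independent.

### 4.1 Exceptional Links

**Lemma 4.2.** *A.a.s. the following hold.*

(a) *Every non-light vertex has more than $2m+3$ neighbors $v>n/2$ that each emit at most one arc to $Q$. In particular, all small and medium vertices are light.*

(b) *Every hub is heavy.*

(c) *Every link with a heavy end is clean.*

(d) *There are at most $n^{\theta-\varepsilon}$ irregular links.*

*Proof.* (a) Let $u$ be non-light. A vertex $v>n/2$ sends its first arc to $u$ and its other arcs outside $Q$ with probability $\Omega(\log^2n/n)$. These events are independent. Apply a Chernoff bound and a union bound over $u$.

(b) Suppose that $u\notin Q$ is joined to $v$ by $r$ links. At most $2m$ of their roots receive an arc from $u$ or $v$. The other roots emit arcs to both. This has probability at most
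$$\Bigl(\sum_{c\le n}O(w_uw_vc^{-2\beta})\Bigr)^{r-2m}=O(n^{-\varepsilon})^{r-2m}=O(n^{-3}).$$
Take a union bound over $u$ and $v$.

(c) Assume (a). An unclean link with a heavy end contains the start of a path $v_0,\dots,v_s$ of light vertices, with $0\le s\le8b$, where $v_0$ is the root. This path comes with one additional arc, which is a loop at $v_s$ or is parallel to the last edge. Also, $v_0$ has a heavy neighbor.

Put $g_i=(n/i)^{\beta/2}\ge1$. A given arc joins given light vertices $i,j$ with probability
$$O\bigl(n^{\beta-1}\log^2n\cdot\max(i,j)^{-\beta}\bigr)=O\bigl(g_ig_j\log^2n/n\bigr).$$
If $v_0>n_0$, a further arc must go from $v_0$ to $Q$. This costs a factor $O((n_0/v_0)^\beta)$, which is $O((n_0/n)^{\beta/2}g_{v_0})$. If $v_0\le n_0$, then $(n_0/n)^{\beta/2}g_{v_0}\ge1$, so we may include this factor as well.

There are $s+1$ vertices and $s+1$ arcs between light vertices, and each $g_{v_i}$ occurs at most three times. Since $3\beta/2<1$, we have $\sum_{i\le n}g_i^3=O(n)$. The expected number of such configurations is therefore $(n_0/n)^{\beta/2}(\log n)^{O(1)}=o(1)$.

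(d) Each vertex is the root of at most one link. By (a), roots in $[n_0]$ are light. By (W4) and (2), the number of light vertices in $[n_0]$ is
$$O\bigl(n_0(n_0/n)^{\zeta(1-\beta)}\log^{2\zeta}n\bigr)=O(n^{\theta-2\varepsilon}).$$
The root $c>n_0$ of an irregular link emits two arcs to one heavy vertex and a third arc to $Q$. This has probability $O(w(Q)c^{-3\beta}\sum_uw_u^2)=O(c^{-2\beta})$. The sum over $c$ is $O(n^{1-2\beta})=O(n^{\theta-\beta\theta})$, and Markov's inequality finishes the proof. ∎

### 4.2 Regular Links

**Lemma 4.3.** *A.a.s. the number $\Lambda$ of regular links is within a factor $\log n$ of $n^{1-2\beta}w(Q)^2$.*

*Proof.* We have $\mathrm E[\Lambda]\le\sum_{c\le n} O(w(Q)^2c^{-2\beta})$, which gives the upper bound.

For the lower bound, orient $T_{0\dots0}$ towards its root. Give the root $m-2$ new out-neighbors and every other vertex $m-1$ new out-neighbors. Give each of these new vertices $m+2$ further in-neighbors. The result is an oriented tree $F$, say with $k$ vertices. Order its vertices so that heads precede tails. Assign to each arc of $F$ its own position among the $m$ arcs of its tail.

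Let $A$ be the set of at least $\kappa n$ vertices given by (W2) for $t=n$. Identify each $k$-subset $X\subseteq A$ with $V(F)$ in the order-preserving way. Let $E_X$ be the event that

- the $k-1$ arcs of $F$ are present,
- the two remaining arcs of the root go to distinct heavy vertices,
- all other arcs with tail in $X$ go to $[n/2]$, and
- no arc with tail outside $X$ has its head in $X$.

By independence, the probability is the product of four factors $\Omega(n^{1-k})$, $\Omega(w(Q)^2n^{-2\beta})$, $\Omega(1)$ and $\Omega(1)$. Hence the expected number of events $E_X$ that occur is $\Omega(n^{1-2\beta}w(Q)^2)$, which tends to infinity.

Under $E_X$, the set $X$ is a component of the graph induced on $(n/2,n]$. So events for distinct intersecting sets exclude each other.

Now let $X$ and $X'$ be disjoint. An arc with tail outside $X\cup X'$ avoids both sets with probability at most the product of the two individual probabilities. For an arc with tail in $X$, the requirement of $E_{X'}$ has probability $1-O(1/n)$ and is implied by $E_X$. The same holds with $X$ and $X'$ exchanged. Thus
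$$\mathrm P[E_X\cap E_{X'}]\le(1+O(1/n))\,\mathrm P[E_X]\,\mathrm P[E_{X'}].$$
By Chebyshev's inequality, a.a.s. at least half the expected number of events occur.

Under $E_X$, the vertices of $T_{0\dots0}$ are small, and their new out-neighbors have degree between $m+4$ and $2m+3$. Heavy vertices are large by Lemma 4.2(a). So each event that occurs yields its own regular link. ∎

For every regular link, erase the heads of the two arcs from its root to its ends. We call what is left of the history the *remainder*. It is *stable* if every heavy vertex is large even without the erased arcs. By Lemma 4.2(a), the remainder is a.a.s. stable.

**Lemma 4.4.** *A stable remainder determines the roots of the regular links, and it determines the irregular links with their ends. Conditioned on it, the pairs of ends of the regular links are independent. Each pair equals $\{x,y\}\subseteq Q$, $x\neq y$, with probability proportional to $w_xw_y$.*

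*Proof.* Refill each erased pair with any two distinct heavy vertices. All heavy vertices stay large, and all other vertices keep their degrees. So the links are the same as before, except for the ends of the regular ones, and the remainder is unchanged. Conversely, every history with this remainder is such a refilling. The claim follows since the arcs are independent. ∎

*Proof of Theorem 4.1.* Lemma 4.2(b) and (c) give (S1). Fix a stable remainder that satisfies the bounds of Lemmas 4.2(d) and 4.3. Since a.a.s. all hubs are heavy, it suffices to find a set $S$ of hubs for which (S2) and (S3) hold with "heavy vertex" in place of "hub".

Let $N_{xy}$ be the number of regular links with ends $x,y$. Put
$$\lambda=\Lambda\Big/\sum_{\{x,y\}\subseteq Q}w_xw_y=n^{1-2\beta+o(1)}.$$
By Lemma 4.4, the $N_{xy}$ are distributed like independent Poisson variables with means $\lambda w_xw_y$, conditioned on having sum $\Lambda$. This condition has probability $\Omega(n^{-1/2})$. We may therefore work with independent Poisson variables whenever the failure probability is $O(1/n)$.

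*Choosing the vertices.* Let $t=\ell/\kappa$, and define $t'$ by $\lambda(tt')^{\beta-1}=1$. Then $t'=n^{\theta+o(1)}$. Let $S$ consist of $\ell$ of the vertices given by (W2) for $t$. Let $P$ consist of the vertices given by (W2) for $t'$ that are not ends of irregular links. The sets $S$ and $P$ are disjoint subsets of $Q$, and $|P|\ge n^{\theta-o(1)}$. For distinct $x,y\in S$, the mean of $N_{xy}$ is $n^{1-2\beta-o(1)}$. So all vertices of $S$ are hubs, except with probability $O(1/n)$.

For $p\in P$ and $u\in Q\setminus\{p\}$, the edge $pu$ is in $H$ exactly if $N_{pu}=1$. This has probability $\mu e^{-\mu}$, where
$$t^{1-\beta}w_u\le\mu=\lambda w_pw_u\le4t^{1-\beta}w_u.$$
For $u\in S$ we have $1\le\mu\le16$, so the probability is at least $e^{-16}$. For every heavy $u$ we have $n^{2\beta-1-\varepsilon}\le\mu=o(\log n)$, so the probability is at least $n^{2\beta-1-\varepsilon-o(1)}$.

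Let $K'=32+(1+32K)/\kappa$. Choose $\rho\le\gamma/10$ so small that $e^{K'\rho\log n}\le n^{\varepsilon/2}$.

*Property (S3).* Fix $u\in Q$. The vertices of $P\setminus\{u\}$ are adjacent to all of $S\cup\{u\}$ independently of each other. The expected number of those that are is at least
$$n^{\theta-o(1)}\,e^{-16\ell}\,n^{2\beta-1-\varepsilon-o(1)}\ge n^{\beta\theta-2\varepsilon}\ge2n^\gamma.$$
A Chernoff bound and a union bound over $u$ give (S3).

*Property (S2).* Choose $\lceil n^\varepsilon\rceil$ disjoint pairs in $P$, and let $P'$ be their union. In the true conditional distribution, the expected number of links inside $P'$ is $n^{2\varepsilon+2\beta-1+o(1)}=o(1)$. So a.a.s. there is none.

We return to the Poisson variables. Let $\{p,q\}$ be one of the pairs, and let $\pi_u$ be the probability that $u\in Q\setminus P'$ is adjacent to both $p$ and $q$. Then $\pi_u\le\min(1/2,\,16t^{2-2\beta}w_u^2)$. By (W3), $\sum_u\pi_u\le t/2+16Kt$. Using $1-\pi_u\ge e^{-2\pi_u}$, the common neighborhood of $p$ and $q$ in $Q\setminus P'$ equals $S$ with probability at least
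$$e^{-32\ell}e^{-(1+32K)t}=e^{-K'\ell}\ge n^{-\varepsilon/2}.$$
These events are independent for different pairs. So one of them occurs, except with probability $\exp(-n^{\varepsilon/2})$. ∎

## 5 Preferential Attachment Graphs Encode Random Words

We now use the colors to build arithmetic on the set $S$. Subsets of $S$ then serve as the positions of a word. The main difficulty is that a sentence cannot name the vertices $p$ and $q$. It must examine all candidates and select one, without biasing the word.

Let $\nu=\lceil40/\rho\rceil$, so that $2^{\nu\ell}\ge n^{20}$, and let $b=3\nu+2$. We split each color into five fields. The fields *mark* and *data* have one bit each. The fields *key*, *code* and *ticket* have $\nu$ bits each. For the rest of this section, adjacency refers to $H$.

### 5.1 Frames

For a set $S$ of hubs, let $P_S$ be the set of vertices adjacent to all of $S$. For $v\in P_S$ let $\mathrm{mk}(v)=\{s\in S:\mathrm{mark}(vs)=1\}$. The *key* of $v$ is the function $s\mapsto\mathrm{key}(vs)$ on $S$.

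**Definition 5.1.** Let $(p,q,z_1,z_2,z_3)$ be a tuple of vertices, and let $S$ be the set of hubs adjacent to both $p$ and $q$. The tuple is *valid* if the following hold.

(F1) $|S|\ge2$, $z_1,z_2,z_3\in P_S$, and every subset of $S$ equals $\mathrm{mk}(v)$ for some $v\in P_S$.

(F2) Let $C$ be the set of vertices in $P_S$ whose key agrees with that of $z_2$ on $\mathrm{mk}(z_1)$. The map $s\mapsto C(s)=\{v\in C:s\in\mathrm{mk}(v)\}$ is a bijection from $S$ to the power set of $C$. The sets $C(s)$ with $s\in\mathrm{mk}(z_3)$ form a maximal chain.

The chain orders $C$. Reading $C(s)$ as a binary number enumerates $S$ as $s_0,\dots,s_{L-1}$, where $L=2^{|C|}$.

(F3) The vertices of $P_S$ have distinct keys. We order $P_S$ lexicographically by key.

(F4) Every hub $u$ has, for every $i<L$, a neighbor $v\in P_S$ with $\mathrm{mk}(v)=\{s_i\}$. Let $v(u,i)$ be the first such neighbor. The sequences $(\mathrm{code}(u\,v(u,i)))_{i<L}$ are distinct for distinct hubs $u$.

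The sequence $(s_0,\dots,s_{L-1})$ of a valid tuple is a *frame* of length $L$.

For $0\le j<2^L$, let $v_j$ be the first vertex of $P_S$ with $\mathrm{mk}(v_j)=\{s_i:\mathrm{BIT}(j,i)\}$. The *ticket* of the frame is $(\mathrm{ticket}(s_iv_{2^j}))_{i,j<L}$, read row by row. Its *word* is $(\mathrm{data}(s_0v_j))_{j<2^L}$. Both depend only on the frame and not on the tuple.

A frame *wins* if it has maximal length and, among the frames of that length, the lexicographically least ticket. If exactly one frame wins, its word is $\mathrm{word}(G)$. Otherwise $\mathrm{word}(G)$ is undefined.

**Lemma 5.2.** *For every word sentence $\chi$ there is a sentence $\chi^*$ about graphs such that $G\models\chi^*$ if and only if $\mathrm{word}(G)$ is defined and satisfies $\chi$.*

*Proof.* *Validity.* A family of subsets of a finite set is the whole power set exactly if it is nonempty and closed under toggling one element. A chain is maximal exactly if it contains the empty set and each member other than the full set has a successor with one more element. So (F1) and (F2) are first-order conditions. Order and addition on $S$ are definable by the usual formulas for binary numbers. Then (F3), (F4) and the set $\{v_j:j<2^L\}$ with its numerical order are definable too.

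*Arithmetic.* By (F1) we can quantify over subsets of $S$. We identify $s_i$ with $i$. The powers of two are those $s$ for which $C(s)$ is a singleton. Let $\mathrm{top}(y)$ be the largest power of two that is at most $y$.

Consider the least subset of $S$ that contains $1$ and is closed under $y\mapsto y+\mathrm{top}(y)+1$ whenever the result is below $L$. This set is definable and equals $\{2^e+e:e<|C|\}$. The pairs $(y-\mathrm{top}(y),\mathrm{top}(y))$ for $y$ in this set form the graph of $e\mapsto2^e$. This defines BIT on $S$, and with it the map $s_i\mapsto v_i$. Now $\mathrm{BIT}(j,i)$ holds exactly if $i<L$ and $s_i\in\mathrm{mk}(v_j)$. Thus the word of the frame, with order and BIT, is definable from any of its tuples.

*Comparing frames.* Fix a valid tuple of length $L$. By (F4), it defines an injection from the set of all hubs into the $\nu$-tuples of numbers below $2^L$. By Proposition 2.2(b), we can therefore express that a definable set of hubs has exactly $i$ elements, for $i\le L$.

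We apply this to a second frame and to its initial segments. This lets us compare the two lengths and match the elements that have equal positions. We can then compare the tickets and test whether the two frames are equal. The sentence $\chi^*$ says that some valid tuple defines the only winning frame and that the word of this frame satisfies $\chi$. ∎

### 5.2 The Lottery Has a Unique Winner

Call a history *good* if it satisfies (S1), exactly one frame wins, and this frame has length at least $\ell$.

**Lemma 5.3.** *A.a.s. the history is good.*

*Proof.* Condition on a class that satisfies Theorem 4.1, and fix $p,q,S$ as given there. By (S1) and Lemma 3.3, the colors of all edges of $H$ that meet a hub are independent and uniform. Only such edges are used below.

*Marks.* The sets $\mathrm{mk}(v)$, $v\in P_S$, are independent and uniform. By (S3), every hub has a neighbor in $P_S$ with any prescribed set of marks, except with probability $n2^\ell\exp(-n^\gamma2^{-\ell})=o(1)$. This gives the subset condition in (F1) and the first part of (F4).

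*Keys.* Two keys in $P_S$ coincide with probability at most $n^22^{-\nu\ell}=o(1)$. This gives (F3).

Let $R=|P_S|\ge n^\gamma$. Choose $T\subseteq S$ such that $B=2^{\nu|T|}$ satisfies $R\le B<2^\nu R$. Restricting keys to $T$ throws $R$ balls into $B$ bins. Let $k=\log\ell$. The expected number of bins with exactly $k$ balls is
$$B\binom Rk B^{-k}(1-1/B)^{R-k}\ge\tfrac14R\,(2^\nu k)^{-k}=Rn^{-o(1)}.$$
Moving one ball changes this number by at most two. By the bounded differences inequality, a.a.s. there are at least $n^{\gamma/2}$ such bins.

Marks are independent of keys. For each such bin $C$, independently, the map $s\mapsto C(s)$ is a bijection with probability $\ell!/\ell^\ell\ge e^{-\ell}\ge n^{-\gamma/5}$. So a.a.s. this happens for some bin $C$. Choose $z_2\in C$, and choose $z_1$ and $z_3$ whose marks describe $T$ and a maximal chain. This gives (F2).

*Codes.* Fix all marks and keys. For distinct hubs $u,u'$, at most one of the $\ell$ edges $u\,v(u,i)$ contains $u'$. So their code sequences agree with probability at most $2^{-\nu(\ell-1)}$. A union bound gives (F4). Hence a.a.s. a frame of length $\ell$ exists.

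*Tickets.* Marks, keys and codes determine the set of all frames, which has at most $n^5$ members. Two distinct frames of the same length $L\ge\ell$ have $s_i\ne s_i'$ for some $i$. At most one of the $L$ edges in row $i$ of the first ticket contains $s_i'$. So the two tickets agree with probability at most $2^{-\nu(\ell-1)}$. Since $n^{10}2^{-\nu(\ell-1)}=o(1)$, a.a.s. the winner is unique. ∎

Put $\alpha=\rho/2$. Call $N$ *admissible* for $n$ if $n^\alpha\le N\le n$ and $\log N$ is a power of two. There are at most $1+\log(1/\alpha)$ admissible values.

**Theorem 5.4.** *Let $m\ge2$ and $-m<\delta<0$. A.a.s. the history $h$ of $G^n_{m,\delta}$ is good. The graph of a good history has a word of admissible length $N$, and for every word sentence $\chi$ it satisfies $\chi^*$ exactly if this word satisfies $\chi$. Moreover, for every $x\in\{0,1\}^N$ there is a good history $h[x]$ with word $x$ such that the following hold.*

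(a) *The $2^N$ histories $h[x]$ have the same probability, $h$ is one of them, and $h[x][y]=h[y]$.*

(b) *Goodness, $N$ and $h[x]$ are computable in polynomial time from $h$ and $x$.*

(c) *For fixed $h$, every entry of the adjacency matrix of $h[x]$ is a constant, a bit of $x$, or a negated bit of $x$.*

*In particular, conditioned on goodness and on $N$, the word is uniform. Under this conditioning, $h[x]$ has the same distribution as $h$ when $x$ is uniform and independent of $h$.*

*Proof.* The first claims follow from Lemmas 5.2 and 5.3, since $n^\alpha\le2^\ell\le N\le|P_S|\le n$.

The edges $s_0v_j$ of the winning frame come from distinct clean links. To obtain $h[x]$, flip the data bit of the $j$th link whenever it differs from $x_j$. Data bits play no role in the choice of the winner, so Lemma 3.3 gives (a). The winner is described by fixed first-order formulas, which can be evaluated by brute force. This gives (b). Links are vertex-disjoint, and a flip changes only edges inside its link. This gives (c). ∎

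## 6 The Complexity of Model-Checking

In Sections 6.1 to 6.3 we assume $m\ge2$ and $-m<\delta<0$. From Section 6.2 on, $\delta$ is rational, so that histories can be sampled efficiently. Let $c_0\ge1$ be such that sampling $h$ and computing $h[x]$ take time $O(n^{c_0})$. It is essential that $\alpha$ and $c_0$ do not depend on the sentence. All lower bounds remain valid for algorithms that receive the whole history.

### 6.1 Bounded-Depth Circuits

**Corollary 6.1.** *For every $D\ge2$ there is a sentence $\varphi$ such that polynomial-size circuits of depth $D$, with unbounded fan-in AND and OR gates, agree with $\varphi$ on the adjacency matrix of $G^n_{m,\delta}$ with probability $1/2+o(1)$.*

*Proof.* Let $\chi$ say that the first $(\log N)^D$ bits have odd parity. This is a word sentence by Proposition 2.2(b). Let $\varphi=\chi^*$. Fix a good history $h$ and all later bits of $x$. By Theorem 5.4(c), the circuit becomes a circuit of no larger size and depth in the first $(\log N)^D$ bits.

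Håstad [17] bounds the correlation of a depth-$D$ circuit of size $s$ with the parity of $k$ bits by $2^{-\Omega(k/(\log s)^{D-1})}$. Here this is $o(1)$, since $\log N\ge\alpha\log n$. Now average over $h$ and the later bits. ∎

In particular, no fixed number of quantifier alternations suffices to approximate all sentences on these graphs.

### 6.2 Nondeterministic Linear Time

**Theorem 6.2.** *If model-checking on $G^n_{m,\delta}$ takes expected FPT time, then the linear-time hypothesis fails.*

*Proof.* Let the expected time be $f(|\varphi|)n^c$, and let $\mathcal X$ be in nondeterministic linear time. By Proposition 2.2, some word sentence $\chi$ says that the word starts with $1^d0y$, where $|y|=d$, $2^{d+1}\le N$ and $y\in\mathcal X$.

Given $y$ of length $d$, put $n=\lceil2^{(d+1)/\alpha}\rceil$. Sample histories until one is good. Overwrite the first $2d+1$ bits of its word by $1^d0y$, and decide $\chi^*$ on the resulting graph. The answer is always correct.

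By Theorem 5.4(a), for large $d$ each history is produced with at most $2^{2d+2}$ times its true probability. So the expected time is $O(2^{2d}n^c+n^{c_0})=O(2^{Cd})$, where $C$ does not depend on $\mathcal X$. ∎

### 6.3 Lattice Problems

We use a special case of the worst-case to average-case reduction of Ajtai [1], in the form due to Micciancio and Regev [21].

**Proposition 6.3** ([21]). *Let $M_0=d\lceil\log^2d\rceil$, and let $q=q(d)$ be an integer with $d^4\le q=O(d^4)$. Suppose that an oracle, given a uniform $A\in\mathbf Z_q^{d\times M_0}$, finds with probability at least $1/2$ a nonzero $z\in\mathbf Z^{M_0}$ with $Az\equiv0\pmod q$ and $\|z\|_2\le d$. For large $d$, a randomized polynomial-time algorithm with this oracle solves SIVP on every lattice of dimension $d$.*

Fix a large integer $k\ge7$. Put
$$g=\lceil20\log(2k^2)\rceil,\qquad J=\lfloor k/(4g)\rfloor.$$
Note that $J\to\infty$ as $k\to\infty$. For $N=2^L$ with $L$ even, let $M=2^{L/2}$ and $\Gamma=\mathbf Z_{2^g}^{JL}$. Then $|\Gamma|\le M^{k/2}$.

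We read the first $gJLM$ bits of a word as a list of $M$ elements of $\Gamma$, and the next $kL/2$ bits as a vector $y$. Let $z\in\{0,1\}^{kL/2}$ encode the lexicographically first increasing $k$-tuple of list positions whose elements sum to zero. Let $\chi_k$ say that $z$ exists and has odd inner product with $y$. By Proposition 2.2(a) and (b), this is a word sentence.

In the next two lemmas we assume that a randomized $O(n^c)$-time algorithm decides $\chi_k^*$ on $G^n_{m,\delta}$ with probability at least $1/2+\eta$. Here $\eta>0$ is fixed and $n$ is large.

**Lemma 6.4.** *For some admissible $N$, one can find $k$ distinct positions with sum zero in a uniform list from $\Gamma^M$ with probability at least a constant $\eta_1>0$, in time $n^{c+c_0}(\log n)^{O(1)}$.*

*Proof.* For each admissible $N$ consider the following predictor for $\chi_k$ on words $x$ of length $N$. Sample a history $h$. If it is good and its word has length $N$, run the assumed algorithm on $h[x]$. Otherwise toss a coin.

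By Theorem 5.4, the advantages of these predictors over $1/2$ on uniform words sum to at least $\eta-o(1)$. There are boundedly many admissible lengths, so one predictor has advantage at least a constant $\eta'>0$. For at least an $\eta'$ fraction of the lists, its advantage conditioned on the list is at least $\eta'/2$.

The vector $z$ exists for a $1-o(1)$ fraction of the lists. To see this, split the list into $k$ blocks of size $\lfloor M/k\rfloor$. The sums with one element from each block are pairwise independent and uniform, and their number is much larger than $|\Gamma|$. Chebyshev's inequality applies.

Suppose that $z$ exists and the conditional advantage is at least $\eta'/2$. The Goldreich–Levin algorithm [14] then makes $L^{O(1)}$ calls to the predictor and, with probability at least $1/2$, returns $L^{O(1)}$ candidates that include $z$. We test them all. So $\eta_1=\eta'/3$ works. ∎

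**Lemma 6.5.** *For this $N$, given $2kM$ independent uniform elements of $\Gamma$, one can find at least $M/(16k^3)$ disjoint sets of $2k^2$ positions, each with sum zero. The algorithm makes $M^2$ calls to Lemma 6.4 and fails with probability $O(1/M)$.*

*Proof.* Arrange the elements in an array with $2k$ rows and $M$ columns. A *transversal* picks one entry from each row. The sums of the transversals are pairwise independent and uniform.

For each entry and each $y\in\Gamma$, count the transversals through this entry that have sum $y$. By Chebyshev's inequality, all these counts lie in $(1\pm M^{-2})M^{2k-1}/|\Gamma|$, except with probability
$$2kM|\Gamma|\cdot\frac{M^4|\Gamma|}{M^{2k-1}}\le\frac{2k}M.$$
Fix an array with this property. The sum of a random transversal is then within total variation distance $M^{-2}$ of uniform. Conditioned on its sum, the transversal contains any given entry with probability at most $2/M$.

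Let $U$ be the set of entries used so far, and suppose that $|U|\le M/(8k)$. Draw $M$ independent transversals and apply Lemma 6.4 to their sums. This selects $k$ transversals with total sum zero with probability at least $\eta_1-1/M$.

Conditioned on the sums and on the coins of the algorithm, the selected transversals are independent. They meet $U$ with probability at most $2k|U|/M\le1/4$, and they meet each other with probability $O(1/M)$. So each round produces a new set with probability at least $\eta_1/2$. After $M^2$ rounds we have $|U|>M/(8k)$, except with exponentially small probability. ∎

**Theorem 6.6.** *Let $m\ge2$, let $\delta\in(-m,0)$ be rational, and assume the lattice hypothesis. For every $c$ there is a first-order sentence $\varphi$ such that every randomized algorithm with running time $O(n^c)$ decides $G^n_{m,\delta}\models\varphi$ correctly with probability at most $1/2+o(1)$.*

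*Proof.* Let $\epsilon$ be the constant of the hypothesis. Choose $k$ so that $(c+c_0+2)/(\alpha J)<\epsilon$, and let $\varphi=\chi_k^*$. Suppose that some algorithm has advantage $\eta>0$ for infinitely many $n$.

For such an $n$, put $d=\lfloor\alpha J\log n\rfloor$, and take $N$ from Lemma 6.4. Then $JL\ge d$ and $M=2^{\Theta(d)}$. Let $R=\lceil4\log d/g\rceil$ and $q=2^{gR}$, so that $d^4\le q\le2^gd^4$. We construct the oracle of Proposition 6.3.

*Short relations modulo $q$.* Start with $2kM(32k^4)^R$ independent uniform vectors in $\mathbf Z_q^d$. After stage $i$ we will hold $2kM(32k^4)^{R-i}$ independent uniform vectors in $2^{gi}\mathbf Z_q^d$. Each will be a sum of $(2k^2)^i$ initial vectors.

To perform the next stage, take digit $i$ in base $2^g$ of every coordinate, counting digits from zero. Pad the resulting vectors with random coordinates to obtain uniform elements of $\Gamma$. Split them into groups of size $2kM$ and apply Lemma 6.5 to each group. Replace each zero-sum set by the sum of its vectors, and discard any surplus.

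The new vectors lie in $2^{g(i+1)}\mathbf Z_q^d$. They are independent and uniform, because the sets are disjoint and were chosen without looking at higher digits.

There are $d^{O(1)}$ groups altogether, so all stages succeed with probability $1-o(1)$. We end with a nonempty set $I$ of initial vectors whose sum is zero. Its size is
$$|I|=(2k^2)^R\le q^{1/20}=O(d^{1/5}).$$

*The oracle.* Given $A$, use the vectors $Az_i$ as initial vectors, where the $z_i\in\{0,1\}^{M_0}$ are independent and uniform. The maps $z\mapsto Az$ form a universal hash family on $\{0,1\}^{M_0}$, since every nonzero difference has an entry $\pm1$. By the leftover hash lemma [18], the $2^{O(d)}$ initial vectors are jointly within distance $2^{O(d)}\sqrt{q^d2^{-M_0}}=o(1)$ of uniform.

With probability $1-o(1)$ no $z_i$ is zero. Then $z=\sum_{i\in I}z_i$ is nonzero, satisfies $Az\equiv0\pmod q$, and has norm $O(d^{1/5}\sqrt{M_0})\le d$.

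*Running time.* In dimension $d$ we try all $n$ with $\lfloor\alpha J\log n\rfloor=d$ and all admissible $N$, and we verify the results. Since $M^2\le n$, the total time is at most
$$2^{(c+c_0+2)(d+1)/(\alpha J)}\,d^{O(1)}=O(2^{\epsilon d}).$$
By Proposition 6.3, this solves SIVP in infinitely many dimensions, which contradicts the hypothesis. ∎

### 6.4 The Dichotomy

It remains to treat $\delta\ge0$. Dreier, Kuinke and Rossmanith [10, Theorem 8.6] solve model-checking in expected time $(\log n)^{f(|\varphi|)}n$, even with adversarial labels, on every model in which each set $E$ of vertex pairs satisfies
$$\mathrm P[E\subseteq E(G)]\le(\log n)^{O(|E|^2)}\prod_{uv\in E}(uv)^{-1/2}.\tag{3}$$
They verify this condition for $\delta=0$. We check it for all nonnegative offsets.

**Lemma 6.7.** *For $\delta\ge0$, the model $G^n_{m,\delta}$ satisfies (3).*

*Proof.* Let $k=|E|$ and $j\le t$. By (1) and $\beta\ge1/2$, the $L^k$-norm of $\psi_j\prod_{l=j+1}^t(1-\psi_l)$ is at most
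$$\frac{O(k)}j\Bigl(\frac{(k+2)j}{t}\Bigr)^{\beta}\le\frac{O(k^2)}{\sqrt{jt}}.$$
An edge $uv$ with $u<v$ arises from one of $m^2$ pairs $(j,t)$, which satisfy $j\ge u$ and $t\ge v$. Distinct edges use distinct arcs. Lemma 2.3 and Hölder's inequality bound the probability in (3) by $O(k^2)^k\prod_{uv\in E}(uv)^{-1/2}$. ∎

**Theorem 6.8.** *Assume the lattice hypothesis or the linear-time hypothesis. Let $m\ge1$ and let $\delta>-m$ be rational. First-order model-checking on unlabeled $G^n_{m,\delta}$ can be solved in expected FPT time if and only if $m=1$ or $\delta\ge0$.*

*Proof.* For $m=1$ the graph is a forest, and Courcelle's theorem [7] applies. For $\delta\ge0$ we use Lemma 6.7 and the fact that $(\log n)^{f(|\varphi|)}n\le f'(|\varphi|)n^2$ for a suitable $f'$.

Let $m\ge2$ and $\delta<0$, and suppose that expected time $f(|\varphi|)n^c$ is possible. By Theorem 6.2, the linear-time hypothesis fails. Stopping the algorithm after $4f(|\varphi|)n^c$ steps decides every fixed sentence in time $O(n^c)$ with probability at least $3/4$. By Theorem 6.6, the lattice hypothesis fails as well. ∎

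## 7 Conclusion

For $m\ge2$ and degree exponent below three, an unlabeled preferential attachment graph a.a.s. carries a definable random word with arithmetic. Under the lattice hypothesis and for rational exponents, this makes model-checking hard on typical inputs. The boundary of tractability then differs from the boundary of sparsity: the model with $\delta=0$ is somewhere-dense but tractable, while every negative rational offset is intractable.

Two questions remain open. The first is whether $\mathrm{FPT}\ne\mathrm{AW}[*]$, or its randomized version, already implies hardness without labels. By Theorem 5.4, it would suffice to derive from it that no single polynomial time bound covers all of uniform $\mathrm{AC}^0$ on random inputs.

The second concerns the Chung–Lu and sparse Erdős–Rényi graphs of [11], which we have not treated. Section 5 uses the model only through the flips and properties (S1) to (S3). It would be interesting to know which other models provide these two ingredients.
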